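# The Representational Capacity of the Barycentric Coding Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *barycentric coding model (BCM)* represents a probability measure as a Wasserstein-2 barycenter of $p$ fixed reference measures. We determine how well it can represent all probability measures on $[0,1]^d$. Our first main result is that the worst-case $W_2$ error of the best $p$ references is $\min\{\sqrt d,\,d/\sqrt p\}$, up to absolute constants, for every $d$ and $p$. The number of references therefore suffers *no curse of dimensionality*: once the one-dimensional marginals of a measure are resolved, its dependence structure costs only a constant factor more. Our second main result identifies what is paid instead. If each barycentric coordinate is stored with $b\ge 12\log_2p$ bits, the optimal error in a fixed dimension $d\geq 2$ is of order $p^{-1/2}+(pb)^{-1/d}$. Finally, we show that the synthesis map can be *space-filling*. For $d\ge2$ and any prescribed scale, the barycenters of three references in a fixed ball can have metric entropy of the same order as the set of all measures on that ball.

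## 1 Introduction

Wasserstein barycenters take the place of linear combinations in histogram regression (Bonneel et al., 2016), dictionary learning (Schmitz et al., 2018) and model reduction (Ehrlacher et al., 2020). In each case a measure is summarized by its coordinates with respect to a small dictionary. Such a summary is only as good as the approximation that the dictionary allows.

Let $\mathcal P_2(\mathbb R^d)$ be the set of probability measures with finite second moment, and let $\mathcal P_{2,ac}(\mathbb R^d)$ be the absolutely continuous ones. Write $W_2^2(\mu,\nu)=\min\mathbb E\|X-Y\|^2$, the minimum being over couplings of $X\sim\mu$ and $Y\sim\nu$. Given *references* $\mu_1,\dots,\mu_p$ and *coordinates* $\lambda$ in the probability simplex $\Delta^p\subset\mathbb R^p$, a *barycenter* is a minimizer over $\mathcal P_2(\mathbb R^d)$ of
$$G_\lambda(\nu)=\frac12\sum_{i=1}^p\lambda_iW_2^2(\nu,\mu_i).$$
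For absolutely continuous references it is unique (Agueh & Carlier, 2011), and we denote it by $\nu_\lambda$. The BCM is the set $\mathrm{Bary}(\{\mu_i\}_{i=1}^p)=\{\nu_\lambda:\lambda\in\Delta^p\}$.

Werenski et al. (2022) showed how to recover the coordinates of a measure belonging to this set. They asked for the representational capacity of the model, in particular with optimally chosen references, and about the regularity of the *synthesis map* $\lambda\mapsto\nu_\lambda$. With $\Omega=[0,1]^d$, we quantify capacity by
$$\mathcal E_d(p)=\inf_{\mu_1,\dots,\mu_p\in\mathcal P_{2,ac}(\mathbb R^d)}\ \sup_{\mu_0\in\mathcal P(\Omega)}\ \inf_{\lambda\in\Delta^p}W_2(\mu_0,\nu_\lambda).\tag{1}$$
The references are chosen before the target $\mu_0$, and only $\lambda$ may depend on it.

For $d\geq2$, the set $\mathcal P(\Omega)$ contains $\exp(c_d\epsilon^{-d})$ measures that are $\epsilon$ apart. Counting parameters thus suggests that about $\epsilon^{-d}$ references are needed for accuracy $\epsilon$. For linear mixtures this is correct up to a logarithm. We show that for barycenters it is wrong.

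**Main Contributions:**

1. Theorem 1 determines $\mathcal E_d(p)$ up to absolute constants. A root-mean-square error of $\epsilon$ per coordinate, for small $\epsilon$, takes $\Theta(d/\epsilon^2)$ references. Theorem 2 bounds the error for each target in terms of its one-dimensional marginals alone.

2. Theorem 3 gives the sharp trade-off between the number of references and the precision of the coordinates. Propositions 5 and 6 show that the dimension-free exponent is lost if the references have few atoms or are confined to $\Omega$.

3. Theorem 4 and Corollary 1 show that a short curve of barycenters of three references can pass arbitrarily close to every member of an infinite-dimensional family of measures.

### 1.1 Related Work

The closest results on capacity are one-dimensional. Werenski et al. (2025) prove that barycenters of measures on $\{0,1\}$ are dense in $\mathcal P([0,1])$. They also show that a natural planar analogue fails for a linearized version of the model. Barycentric analogues of Kolmogorov widths are studied by Ehrlacher et al. (2020), Dalery et al. (2023) and Dusson et al. (2026), chiefly on the line, where barycenters are linear in quantile functions. Jiang et al. (2024) use coordinatewise dictionaries to approximate product measures, and Do et al. (2023) develop algorithms for sparse barycentric approximation. To our knowledge, no polynomial rate for (1) was known for any $d\ge2$.

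Our construction starts from the link between barycenters and tomography (Abraham et al., 2017; Delon et al., 2023). Proposition 1 is a variant of Proposition 3.1 of the latter paper. The combinatorial richness of three projections or marginals is known from discrete tomography (Gardner et al., 1999) and transportation polytopes (De Loera & Onn, 2006). Proposition 2 is a universality statement of this kind for zero-sum couplings, which are the subject of joint mixability (Wang & Wang, 2016). The additional difficulty here is that one fixed dictionary must encode every target.

Storing information in a complicated fixed function, or in the low-order digits of a parameter, is an idea from the theory of neural networks (Bartlett et al., 1998; Maiorov & Pinkus, 1999; Yarotsky, 2018). In the opposite direction, Carlier et al. (2024) prove Hölder stability of barycenters under quantitative regularity assumptions on the references. Instability without such assumptions is well known, and Corollary 1 determines its extent in terms of metric entropy.

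## 2 Sharp Rates for the Approximation Problem

Throughout, $[n]=\{1,\dots,n\}$, $U$ is uniform on $(0,1)$, $e_1,\dots,e_d$ is the standard basis, and $\#$ denotes pushforward. Norms and inner products of quantile functions are those of $L^2(0,1)$.

**Theorem 1.** *For all $d,p\ge1$,*
$$\frac1{32}\min\Big\{\sqrt d,\frac d{\sqrt p}\Big\}\ \le\ \mathcal E_d(p)\ \le\ 2\min\Big\{\sqrt d,\frac d{\sqrt p}\Big\}.$$

Section S2.6 contains the proof. The lower bound holds for arbitrary references in $\mathcal P_2(\mathbb R^d)$, even if the best barycenter may be selected when there are several. The upper bound holds with finite Gaussian mixtures as references. These have smooth, bounded, positive densities, so they meet the assumptions placed on references in Theorem 1 of Werenski et al. (2022).

### 2.1 Approximation in Terms of the Marginals

For $\mu\in\mathcal P(\Omega)$, let $Q_k$ be the quantile function of its $k$-th marginal. Let $\Pi_m$ average a function over each of $m$ equal subintervals of $(0,1)$, and set
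$$\mathrm{err}_m(\mu)^2=\sum_{k=1}^d\|Q_k-\Pi_mQ_k\|^2 .$$
This is the error made in replacing each marginal by $m$ equal atoms. It ignores all dependence between coordinates, and $\mathrm{err}_m(\mu)\le\frac12\sqrt{d/m}$ by Lemma 4.

**Theorem 2.** *Let $d\ge2$, $m\ge1$, $\eta>0$ and $p=(d+2)(m+1)+1$. There are finite Gaussian mixtures $\mu_1,\dots,\mu_p$ such that every $\mu_0\in\mathcal P(\Omega)$ satisfies*
$$\inf_{\lambda\in\Delta^p}W_2(\mu_0,\nu_\lambda)\le\mathrm{err}_m(\mu_0)+\eta .$$

We prove this in Section S2.4. For example, all measures with uniform marginals are approximated at rate $1/p$ in every fixed dimension.

### 2.2 Barycenters as Tomographic Reconstructions

Before a final smoothing, our references are supported on $d+1$ lines. Choosing $\lambda$ then amounts to prescribing $d+1$ projections of the barycenter.

**Proposition 1.** *Let $a_0,\dots,a_d$ be nonzero vectors spanning $\mathbb R^d$, let $c_0,\dots,c_d>0$, and let $S=(\sum_ic_ia_ia_i^T)^{1/2}$. For each $i$, let $\rho_i$ be a probability measure on a finite totally ordered set. Let $\mathcal G_i$ be a finite family of nondecreasing functions on that set, called generators. To $g\in\mathcal G_i$ associate the reference $\mu_g$, the law of $c_i\,g\,S^{-1}a_i$ under $\rho_i$. Given coordinates $\lambda=(\lambda_g)$, put $F_i=\sum_{g\in\mathcal G_i}\lambda_gg$. Suppose that some measure $\xi$ satisfies*
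$$\langle a_i,\cdot\rangle\#\xi=F_i\#\rho_i,\qquad i=0,\dots,d.\tag{2}$$
*Then the barycenters for $\lambda$ are exactly the measures $S\#\xi$ with $\xi$ satisfying (2).*

The $d+1$ projections of a point obey one linear equation. The next result shows that one equation can enforce any relation between labels attached to the projections.

**Proposition 2.** *Let $d\ge2$, let $L_0,\dots,L_d$ be finite sets, and let $H\subset L_0\times\dots\times L_d$. There are finitely supported probability measures $\beta_{i,\ell_i}$ on $\mathbb Z$, for $0\le i\le d$ and $\ell_i\in L_i$, such that for every $\ell=(\ell_0,\dots,\ell_d)$:*

*(a) if $\ell\in H$, some coupling $B_i\sim\beta_{i,\ell_i}$ has $B_0+\dots+B_d=0$ almost surely;*

*(b) if $\ell\notin H$, no choice of points $B_i\in\operatorname{supp}\beta_{i,\ell_i}$ has sum zero.*

Both propositions are proved in Sections S2.1 and S2.2. We use them to encode measures of the following form.

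**Definition 1.** Let $m\le n$, and let $m$ divide $N$. An *$(m,n,N)$-pattern* is the law of
$$\big(\alpha_1(j_1(V)),\dots,\alpha_d(j_d(V))\big),$$
where $V$ is uniform on $[N]$, each $j_k:[N]\to[m]$ takes every value $N/m$ times, and each $\alpha_k:[m]\to\frac1n\mathbb Z\cap(0,2]$ is strictly increasing.

**Proposition 3.** *Let $d,D\ge2$ and $r\ge1$ be integers, and let $\xi_0,\dots,\xi_{M-1}$ be $(m,n,N)$-patterns with $M\le D^r$. Set*
$$p=(d+2)(m+1)+r,\qquad T=2dmnN+rD.$$
*For every $\eta>0$ and every integer $\Lambda\ge3(d+1)nT$, there are $p$ finite Gaussian mixtures and coordinates $\lambda^s\in\Delta^p\cap\Lambda^{-1}\mathbb Z^p$ such that $W_2(\xi_s,\nu_{\lambda^s})\le\eta$ for all $s$.*

With $r=1$, the number of references does not depend on the number of patterns. In the construction (Section S2.3), step functions set the $d$ marginals. A tiny splitting of the atoms of one marginal, of width proportional to $s+1$, serves as an address. Still smaller displacements, taken from Proposition 2, allow atoms to be joined only as they are in the pattern with that address.

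### 2.3 Targets Supported on a Line

The lower bound rests on a comparison with the one-dimensional model, proved in Section S2.5.

**Proposition 4.** *Let $\mu_1,\dots,\mu_p\in\mathcal P_2(\mathbb R^d)$, let $v$ be a unit vector, and let $q_i$ be the quantile function of $\langle v,\cdot\rangle\#\mu_i$. Let $\mu_0$ be the law of $f(U)v$, with $f\in L^2(0,1)$ nondecreasing. Then every barycenter $\nu$ for $\lambda$ satisfies*
$$\Big\|f-\sum_{i=1}^p\lambda_iq_i\Big\|\le W_2(\mu_0,\nu).$$

We apply this to measures on two opposite vertices of $\Omega$. Up to a constant, these two-point measures are therefore as hard to approximate as all of $\mathcal P(\Omega)$.

## 3 Finite Precision Analysis and Restricted References

### 3.1 Coordinates with Finitely Many Bits

Define $\mathcal E_d(p,b)$ as in (1), with $\lambda$ restricted to $\Delta^p\cap2^{-b}\mathbb Z^p$. Below, $c_d$ and $C_d$ denote positive constants depending only on $d$.

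**Theorem 3.** *For integers $d,p\ge2$ and $b\ge12\log_2p$,*
$$c_d\big(p^{-1/2}+(pb)^{-1/d}\big)\le\mathcal E_d(p,b)\le C_d\big(p^{-1/2}+(pb)^{-1/d}\big).$$

See Section S2.7 for the proof. There are two regimes. Until $b$ reaches order $p^{d/2-1}$, the BCM is, up to a constant, as accurate as any code for $\mathcal P(\Omega)$ with $pb$ bits. Beyond that point, more precision does not improve the order of the error.

### 3.2 Restrictions on the References

An explicit dictionary of two-point measures attains the rate suggested by counting parameters. By Theorem 1, this rate is optimal in the plane.

**Proposition 5.** *Let $d\ge2$.*

*(a) There are $p$ references with at most two atoms each such that every $\mu_0\in\mathcal P(\Omega)$ is within $C_dp^{-1/d}$ of a barycenter that is unique for its coordinates.*

*(b) If each of $p$ references has at most $k$ atoms, then for every $\lambda$ some barycenter is at distance at least $c_d(pk)^{-1/d}$ from the uniform measure on $\Omega$.*

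References drawn from the data lie in $\Omega$, which is a more serious restriction.

**Proposition 6.** *Suppose that $\mu_1,\dots,\mu_p\in\mathcal P(\Omega)$ and that every $\mu_0\in\mathcal P(\Omega)$ is within $\epsilon$ of one of their barycenters. Then $\epsilon\ge c_d\,p^{-1/(2^d-1)}$.*

Both results are proved in Section S2.8. Thus for $d\ge2$ and large $p$, optimal references must extend beyond the data. They can still be bounded: before smoothing, those of Theorem 2 fit in a ball of radius $3(d+1)$ (Section S2.3).

## 4 Application to the Synthesis Map

The barycenters of two references trace a geodesic. With three references, the behavior can be entirely different.

**Theorem 4.** *Let $d\ge2$ and $\eta>0$. Let $\mathcal F$ be the set of laws of random vectors $X\in[-1,1]^d$ such that $X_1$ has a prescribed law, $(X_2,\dots,X_d)$ has a prescribed law, and $\mathbb E[X_2\mid X_1]=0$. There are three absolutely continuous references in the ball of radius $4\sqrt d$ such that every member of $\mathcal F$ is within $\eta$ of $\nu_{(t,t,1-2t)}$ for some $t$ with $|t-\frac13|\le\eta$.*

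**Corollary 1.** *Let $d\ge2$ and $0<\epsilon\le\frac18$. There are three absolutely continuous references in the ball of radius $4\sqrt d$ whose BCM contains at least $\exp\big((16\epsilon)^{-d}/8\big)$ measures at mutual distance at least $\epsilon$.*

The proofs are in Section S2.9. By Lemma 2, no family of measures on that ball has more than $\exp(C_d\epsilon^{-d})$ members at mutual distance $\epsilon$. The number of references and the size of their supports therefore give no nontrivial control of the entropy of the BCM. In particular, a small reconstruction error in unregularized dictionary learning is not by itself evidence that the data have low-dimensional structure.

## 5 Conclusion

The optimal worst-case error of the BCM is of order $\min\{\sqrt d,d/\sqrt p\}$ (Theorem 1), and it is governed by one-dimensional marginals (Theorem 2). The curse of dimensionality moves from the number of coordinates to their precision (Theorem 3). This is possible because the synthesis map can be space-filling (Theorem 4).

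**Future Work and Open Questions:** The references of Proposition 3 have an enormous number of components, and we do not propose them for computation. It is open whether polynomially many in $p$ suffice when $d$ is fixed. We also do not know the sharp rates for targets with smooth densities, for references with fixed density bounds, or for natural random dictionaries.

---

# Supplementary Material

## S1 Precise Statements of Technical Results

We use three standard facts, together with the gluing of couplings along a common marginal.

**F1 (rearrangement).** If two square-integrable laws on $\mathbb R$ have quantile functions $q,q'$, the maximum of $\mathbb E[YY']$ over their couplings is $\langle q,q'\rangle$.

**F2 (multi-marginal form; Agueh & Carlier, 2011).** For references in $\mathcal P_2(\mathbb R^d)$, the barycenters for $\lambda$ are exactly the laws of $\bar X=\sum_i\lambda_iX_i$, where the coupling $X_i\sim\mu_i$ maximizes $\mathbb E\|\bar X\|^2$.

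Indeed, every coupling gives $2G_\lambda(\mathrm{law}(\bar X))\le\sum_i\lambda_i\mathbb E\|X_i\|^2-\mathbb E\|\bar X\|^2$. Conversely, coupling $X\sim\nu$ optimally to each $X_i$ gives $2G_\lambda(\nu)=\sum_i\lambda_i\mathbb E\|X_i\|^2-\mathbb E\|\bar X\|^2+\mathbb E\|X-\bar X\|^2$.

**F3 (consistency; Le Gouic & Loubes, 2017).** Fix $\lambda$ and let $\mu_i^n\to\mu_i$ in $W_2$. Then every sequence of barycenters of $\{\mu_i^n\}_i$ is precompact for $W_2$, and its limit points are barycenters of $\{\mu_i\}_i$.

In particular, fix finitely many $\lambda$ and convolve the references with a sufficiently narrow Gaussian. For each of these $\lambda$, the new barycenter is as close as we wish to some original barycenter.

The first lemma is a finite form of the fact that bounded mean-zero functions are coboundaries (Kwapień, 1984).

**Lemma 1.** *For every finite $\mathcal Y\subset\mathbb Q$ there is a finite $\mathcal K\subset\mathbb Q$ with the following property. Let $Y\in\mathcal Y$ and $J$ be finitely valued random variables with $\mathbb E[Y\mid J]=0$. On an extension of the probability space there are $K_0,K_1$, each uniform on $\mathcal K$ and each independent of $J$, such that $K_0-K_1=Y$.*

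*Proof.* By scaling, assume $\mathcal Y\subset\{-R,\dots,R\}$ for an integer $R\geq1$, and take $\mathcal K=[(2R)!]$. The possible laws of a difference of two uniform variables on $\mathcal K$ form a convex set containing $\delta_0$.

For $u,v\in[R]$, cut $\mathcal K$ into blocks of $u+v$ consecutive integers and rotate each block by $u$. In each block, $v$ points move by $u$ and $u$ points move by $-v$. So the convex set contains the mean-zero law on $\{-v,u\}$.

Every mean-zero law on $\{-R,\dots,R\}$ is a mixture of these laws and $\delta_0$. Apply this to the law of $Y$ given each value of $J$, and glue. ∎

The next two lemmas are classical entropy estimates, in the form that we need. An *$N$-point measure* is an average of $N$ Dirac masses, not necessarily distinct.

**Lemma 2.** *For $d\ge2$ and $N\ge1$, there is a family of at most $4^N$ $N$-point measures on $\Omega$ such that every $\mu\in\mathcal P(\Omega)$ is within $C_dN^{-1/d}$ of one of them.*

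*Proof.* Let $\Gamma:[0,1]\to\Omega$ be a $1/d$-Hölder surjection (Milne, 1980). Push $\mu$ forward by the Borel map $x\mapsto\min\Gamma^{-1}(x)$, and let $Q$ be the resulting quantile function. Then $\Gamma(Q(U))\sim\mu$.

The function $\tilde Q(u)=\lceil NQ(\lceil Nu\rceil/N)\rceil/N$ satisfies $\int|\tilde Q-Q|\le2/N$. By Jensen's inequality,
$$\mathbb E\|\Gamma(\tilde Q(U))-\Gamma(Q(U))\|^2\le C_d\int|\tilde Q-Q|^{2/d}\le C_d(2/N)^{2/d}.$$
There are at most $\binom{2N}N\le4^N$ possibilities for $\tilde Q$. ∎

**Lemma 3.** *For $d\ge2$ and $k\ge1$, there are at least $\exp(k^d/8)$ measures on $\Omega$ at mutual distance at least $1/(4k)$. They share the same law of $x_1$ and the same law of $(x_2,\dots,x_d)$. These properties persist after symmetrization under $x_2\mapsto-x_2$.*

*Proof.* Divide $\Omega$ into $k^d$ equal cubes. For each center $z$, choose a sign $\varepsilon_z$ and put mass $1/(2k^d)$ at each of the points $z\pm(e_1+\varepsilon_ze_2)/(4k)$. The two stated laws do not depend on the signs.

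Hoeffding's inequality and greedy selection give at least $\exp(k^d/8)$ sign vectors, any two of which differ in at least $k^d/4$ places. Between the corresponding measures, at least a quarter of the mass must move by at least $1/(2k)$. The same holds after symmetrization. ∎

**Lemma 4.** *The function $\mathrm{err}_m$ is $1$-Lipschitz on $\mathcal P(\Omega)$ and is at most $\frac12\sqrt{d/m}$. If $m\le n$ and $m$ divides $N$, every $N$-point measure $\mu$ on $\Omega$ is within $\mathrm{err}_m(\mu)+m\sqrt d/n$ of an $(m,n,N)$-pattern.*

*Proof.* The first claim holds because $\sum_k\|Q_k-Q_k'\|^2\le W_2^2(\mu,\mu')$ and $I-\Pi_m$ is a contraction. If $Q_k$ has oscillation $o_j$ on the $j$-th subinterval, then $\sum_jo_j\le1$. Hence $\|Q_k-\Pi_mQ_k\|^2\le\sum_jo_j^2/(4m)\le1/(4m)$.

For the last claim, sort the $N$ points by their $k$-th coordinate and cut the list into $m$ equal blocks. Let $j_k(v)$ be the block of the $v$-th point, and let $\bar x_k(j)$ be the mean $k$-th coordinate in block $j$. Replacing all coordinates by their block means costs at most $\mathrm{err}_m(\mu)$. Finally, $\alpha_k(j)=(\lfloor n\bar x_k(j)\rfloor+j)/n$ is strictly increasing, lies in $(0,2]$, and is within $m/n$ of $\bar x_k(j)$. ∎

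## S2 Proofs of Theoretical Results

### S2.1 Proof of Proposition 1

For $\xi\in\mathcal P_2(\mathbb R^d)$, let $Q_i^\xi$ be the quantile function of $\langle a_i,\cdot\rangle\#\xi$. The second moment of $S\#\xi$ is $\sum_ic_i\|Q_i^\xi\|^2$.

For $g\in\mathcal G_i$, let $q_g$ be the quantile function of $g\#\rho_i$. We have $\langle Sx,c_igS^{-1}a_i\rangle=c_ig\langle a_i,x\rangle$. By F1, the largest expected inner product between $S\#\xi$ and $\mu_g$ is therefore $c_i\langle Q_i^\xi,q_g\rangle$. Expanding the squared distances and using $\sum_g\lambda_g=1$ gives
$$2G_\lambda(S\#\xi)=\sum_{i=0}^dc_i\Big\|Q_i^\xi-\sum_{g\in\mathcal G_i}\lambda_gq_g\Big\|^2+C,$$
where $C$ does not depend on $\xi$.

The members of $\mathcal G_i$ are nondecreasing for the same order, so $\sum_{g\in\mathcal G_i}\lambda_gq_g$ is the quantile function of $F_i\#\rho_i$. Thus the sum of squares vanishes exactly when (2) holds. Since $S$ is invertible, every competitor has the form $S\#\xi$. ∎

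### S2.2 Proof of Proposition 2

We first exclude a single tuple $f\notin H$, using vector-valued laws. Put $x_i=\mathbf 1\{\ell_i=f_i\}$ and
$$k_0=2d+2x_0,\qquad k_i=4-2x_i\quad(1\le i\le d).$$
Let $\beta^f_{i,\ell_i}$ be uniform on the vectors in $\{-1,0,1\}^{3d+1}$ with exactly $k_i$ nonzero entries.

If $\ell=f$, then $k_0>k_1+\dots+k_d$. The triangle inequality for the $1$-norm then rules out a zero sum.

If $\ell\ne f$, then $h=d-\sum_{i=0}^dx_i$ lies in $\{0,\dots,d\}$, and $k_1+\dots+k_d=k_0+2h$. Build a loopless multigraph on $\{0,\dots,d\}$ as follows. Take $h$ of the $d$ edges of the cycle $1,2,\dots,d,1$, which for $d=2$ consists of two parallel edges. Then join each $i\ge1$ to $0$ by enough edges to make its degree $k_i$. This is possible because $k_i\ge2$.

Vertex $0$ now has degree $k_0$, and there are $k_0+h\le3d+1$ edges. Give each edge its own coordinate, with entry $+1$ at one endpoint and $-1$ at the other. This yields $d+1$ vectors with sum zero, the $i$-th having $k_i$ nonzero entries. Apply one uniformly random signed permutation of the coordinates to all of them. The result is a zero-sum coupling of the $\beta^f_{i,\ell_i}$.

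Now take the product of the laws $\beta^f_{i,\ell_i}$ over all $f\notin H$. These product laws satisfy (a) and (b) with vector sums. Push them to $\mathbb Z$ by the linear map $z\mapsto\sum_lz_l(d+2)^l$. A sum of $d+1$ vectors from the supports has entries of absolute value at most $d+1$, so its image vanishes only if the sum itself vanishes. ∎

### S2.3 Proof of Proposition 3

Write $j_k^s,\alpha_k^s$ for the data of $\xi_s$. After permuting $[N]$, we may assume that $j_2^s(v)=\lceil mv/N\rceil$ for every $s$. Put $\omega=1/(nT)$, and fix a rational $\gamma>0$ with
$$\gamma D^r\le\min\{\omega,\eta\}/4.$$
In particular, $\gamma M<1/(nN)$. After Step 1 we will choose a small *rational* $\delta>0$ and a small *irrational* $\kappa>0$.

**Step 1: labels whose individual laws do not depend on $s$.** Fix $s$. Let $V$ be uniform on $[N]$, let $\sigma$ be an independent uniform sign, and put
$$J_k=j_k^s(V),\qquad Z=\sum_{k=2}^d\alpha_k^s(J_k),\qquad\zeta_s(j)=\mathbb E[Z\mid J_1=j].$$
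Both $Z$ and $\zeta_s$ take values in $\frac1{nN}\mathbb Z\cap[0,2(d-1)]$.

Lemma 1 gives one finite set $\mathcal K\subset\mathbb Q$ that serves for all $s$. It also gives variables $K_0,K_1$, each uniform on $\mathcal K$ and independent of $J_1$, with
$$K_0-K_1=Z-\zeta_s(J_1)+\gamma(s+1)\sigma.\tag{3}$$
Define the labels
$$\ell_0=(J_1,K_0),\quad\ell_1=(J_1,K_1),\quad\ell_2=(V,\sigma),\quad\ell_k=J_k\ \ (k\ge3).$$
Each $\ell_i$ is uniform on a finite set $L_i$ that does not depend on $s$.

Let $H_s$ be the support of $(\ell_0,\dots,\ell_d)$, and apply Proposition 2 to $H=\bigcup_sH_s$. Let $\rho_i$ be the law of $(\ell_i,B_i)$, where $\ell_i$ is uniform and $B_i$ has conditional law $\beta_{i,\ell_i}$.

Each point of $\operatorname{supp}\rho_i$ has a *bin* $j\in[m]$. This is the first entry of $\ell_i$ if $i\le1$, it is $\lceil mV/N\rceil$ if $i=2$, and it is $\ell_i$ if $i\ge3$.

**Step 2: the projections.** On the supports of the $\rho_i$, define the functions
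$$h_0=\delta(K_0-\kappa B_0),\quad h_1=\delta(K_1+\kappa B_1),\quad h_2=\gamma\sigma+\kappa B_2,\quad h_k=\kappa B_k\ \ (k\ge3),$$
which do not depend on $s$. Then define
$$F_0^s=\alpha_1^s(j)+h_0+\delta\zeta_s(j),\qquad F_2^s=\alpha_2^s(j)+h_2+\gamma s\sigma,\qquad F_k^s=\alpha_k^s(j)+h_k\ \ (k\ne0,2).$$
In Proposition 1, take
$$a_0=e_1+\delta(e_2+\dots+e_d),\qquad a_k=e_k\ \ (k\geq1),\qquad c_0=c_1=\tfrac12,\qquad c_k=1\ \ (k\ge2).$$
Then $S\to I$ as $\delta\to0$. The linear equation satisfied by the projections reads
$$F_0^s=F_1^s+\delta(F_2^s+\dots+F_d^s).\tag{4}$$

Draw the labels as in Step 1 for the index $s$. Given the labels, draw $(B_0,\dots,B_d)$ from the coupling in Proposition 2(a). Then $(\ell_i,B_i)\sim\rho_i$, and (4) follows from (3) and $\sum_iB_i=0$. Hence the law of $(F_1^s,\dots,F_d^s)$ satisfies (2) with $F_i=F_i^s$.

**Step 3: the projections force the pattern.** Let $X\sim\xi$, where $\xi$ is any solution of (2) with $F_i=F_i^s$. By gluing, there are $(\ell_i,B_i)\sim\rho_i$ with $F_i^s(\ell_i,B_i)=\langle a_i,X\rangle$ for all $i$. Thus (4) holds almost surely.

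All quantities in (4) other than $\kappa$ are rational. Its rational part and the coefficient of $\kappa$ must therefore balance separately.

The coefficient of $\kappa$ gives $\sum_iB_i=0$. By Proposition 2(b), $\ell\in H_{s'}$ for some $s'$, which a priori may be random. In particular, $\ell_0$ and $\ell_1$ have the same bin, and (3) gives
$$K_0-K_1\in\gamma(s'+1)\sigma+\tfrac1{nN}\mathbb Z.$$
Since these two bins agree, the terms $\alpha_1^s(j)$ cancel in (4). Its rational part then gives
$$K_0-K_1\in\gamma(s+1)\sigma+\tfrac1{nN}\mathbb Z.$$
As $\gamma|s-s'|<1/(nN)$, we conclude that $s'=s$.

So almost surely the bin of $\ell_k$ is $j_k^s(V)$ for every $k\ge1$. Here $V$, the first entry of $\ell_2$, is uniform on $[N]$. It follows that
$$\big\|X-(\alpha_k^s(j_k^s(V)))_{k=1}^d\big\|\le\gamma M+O(\delta+\kappa),$$
with an implied constant fixed by Step 1. For small $\delta$ and $\kappa$, we obtain $W_2(S\#\xi,\xi_s)\le\eta/2$ for every $s$ and every such $\xi$.

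**Step 4: the generators.** Order $\operatorname{supp}\rho_i$ first by bin and then by the value of $h_i$, breaking ties arbitrarily. Let the family $\Phi_i$ consist of $h_i$, together with

- the $m$ functions $\frac\delta{nN}\mathbf 1\{j=j'\}$, $j'\in[m]$, if $i=0$;
- the $r$ functions $\gamma D^l\sigma$, $0\le l<r$, if $i=2$.

Take $\delta$ and $\kappa$ so small that $\kappa|B_2|<\gamma$ and $|\phi|\le\omega/2$ for every $\phi\in\Phi_i$. Then $\sigma$ is the sign of $h_2$, so every $\phi$ is nondecreasing within each bin. Consequently, the functions
$$\omega\mathbf 1\{j\ge j'\}\quad(j'\in[m]),\qquad\omega j+\phi\quad(\phi\in\Phi_i)\tag{5}$$
are nonnegative and nondecreasing. They do not depend on $s$.

Set $\alpha_0^s=\alpha_1^s$. We can write
$$F_i^s=\alpha_i^s(j)+\sum_{\phi\in\Phi_i}z_\phi\phi,$$
where each $z_\phi$ is $1$, or $nN\zeta_s(j')$, or a base-$D$ digit of $s$. These are nonnegative integers, and their sum $z$ is at most $T$. Hence
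$$F_i^s=\big(\alpha_i^s(j)-\omega zj\big)+\sum_{\phi\in\Phi_i}z_\phi(\omega j+\phi).$$
With the convention $\alpha_i^s(0)=0$, the increments of $\alpha_i^s$ are positive multiples of $1/n=T\omega$. The first term is therefore a nonnegative integer combination of the steps in (5), with coefficient sum at most $2/\omega=2nT$.

Thus each $F_i^s$ is a nonnegative integer combination of the functions (5). Summed over all $i$, the coefficients total at most $3(d+1)nT\le\Lambda$.

Take the functions (5), multiplied by $\Lambda$, as generators. Let $\lambda^s$ consist of the coefficients divided by $\Lambda$, and put the remaining weight on one further generator, the zero function. The number of generators is
$$(d+1)m+(d+1)+m+r+1=p.$$
By Proposition 1 and Steps 2 and 3, every barycenter for $\lambda^s$ is within $\eta/2$ of $\xi_s$. The references are finitely supported. Convolving them with a narrow Gaussian and applying F3 completes the proof. ∎

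*Remark.* If the coordinates need not lie in $\Lambda^{-1}\mathbb Z^p$, each function in (5) can instead be scaled to have maximum $3(d+1)$. For each $i$, these functions attain their maxima at the same point, and $F_i^s\le3$. The weights therefore still sum to at most one. Since $c_i\|S^{-1}a_i\|\le1$, the unsmoothed references then lie in the ball of radius $3(d+1)$.

### S2.4 Proof of Theorem 2

Choose a multiple $N$ of $m$ so that the family in Lemma 2 is an $\eta/4$-net. Choose $n\ge m$ with $m\sqrt d/n\le\eta/4$. Associate a pattern to each member of the net by Lemma 4.

Since $\mathrm{err}_m$ is $1$-Lipschitz, every $\mu_0$ is within $\mathrm{err}_m(\mu_0)+3\eta/4$ of one of these patterns. Apply Proposition 3 with $r=1$, $D=4^N$ and accuracy $\eta/4$. ∎

### S2.5 Proof of Proposition 4

Put $Q=\sum_i\lambda_iq_i$. By F2, $\nu$ is the law of $X=\sum_i\lambda_iX_i$ for a maximizing coupling. Comparing it with a coupling in which $\langle v,X_i\rangle=q_i(U)$ for all $i$ gives $\|Q\|^2\le\mathbb E\|X\|^2$.

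Now glue a uniform variable $U$ to the maximizing coupling so that $(X,f(U)v)$ is optimal between $\nu$ and $\mu_0$. By F1,
$$\mathbb E\langle X,f(U)v\rangle=\sum_i\lambda_i\mathbb E\big[\langle v,X_i\rangle f(U)\big]\le\langle Q,f\rangle.$$
Therefore $W_2^2(\mu_0,\nu)\ge\|Q\|^2-2\langle Q,f\rangle+\|f\|^2$. ∎

### S2.6 Proof of Theorem 1

**Upper bound.** Unused references can be given weight zero, so $\mathcal E_d(p)$ is nonincreasing in $p$. A narrow Gaussian at the center of $\Omega$ shows that $\mathcal E_d(p)\le\sqrt d/2$. This suffices when $p\le4d$.

Suppose $p>4d$ and $d\ge2$, and let $m=\lfloor(p-1)/(d+2)\rfloor-1$. Then $m\geq1$ and $p\le(d+2)(m+2)\le6dm$. Theorem 2 and Lemma 4 give
$$\mathcal E_d(p)\le\tfrac12\sqrt{d/m}\le2d/\sqrt p.$$

If $d=1$, let $m=p-1$ and use the laws of $\mathbf 1\{U>j/m\}$ for $0\le j\le m$. Barycenters on the line average quantile functions, so every $\Pi_mQ_1$ is the quantile function of a barycenter. Applying F3 to a finite net of targets gives $\mathcal E_1(p)\le1/(2\sqrt m)\le p^{-1/2}$.

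**Lower bound.** Suppose that every $\mu_0\in\mathcal P(\Omega)$ is within $\epsilon\sqrt d$ of a barycenter of $\mu_1,\dots,\mu_p\in\mathcal P_2(\mathbb R^d)$. It suffices to show that $0<\epsilon\le1/8$ implies $\epsilon\ge\frac1{32}\sqrt{d/p}$.

Center all measures and scale them by $1/\sqrt d$. Centering the references centers their barycenters, and centering two measures does not increase their distance. Let $R_i^2=\int\|x\|^2d\mu_i$. Indices with $R_i=0$ contribute nothing below and are omitted.

For $v$ uniform on $\{\pm d^{-1/2}\}^d$, the mean of $\int\langle v,x\rangle^2d\mu_i$ is $R_i^2/d$. We may therefore fix such a $v$ for which the quantile functions $q_i$ of Proposition 4 satisfy
$$\sum_i\frac{\|q_i\|^2}{R_i^2}\le\frac pd.\tag{6}$$

For $a\in(0,1)$, let $f_a=\mathbf 1_{(a,1)}-(1-a)$. The law of $f_a(U)v$ is the centered and scaled version of a measure on two opposite vertices of $\Omega$. So it is within $\epsilon$ of a barycenter $\nu$, with coordinates $\lambda$ say. Comparison with the independent coupling in F2 gives
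$$\sum_i\lambda_i^2R_i^2\le\int\|x\|^2d\nu\le(\|f_a\|+\epsilon)^2\le\tfrac12.\tag{7}$$
By Proposition 4, $Q=\sum_i\lambda_iq_i$ satisfies $\|Q-f_a\|\le\epsilon$.

Let $k=\lfloor1/(32\epsilon^2)\rfloor\ge1/(64\epsilon^2)$ and $h=1/(4k)\ge8\epsilon^2$. Divide $[\frac14,\frac34]$ into $k$ intervals of length $2h$, and let $D_{il}\ge0$ be the increment of $q_i$ over the $l$-th interval. Take $a$ to be the midpoint of that interval. Since $Q$ is nondecreasing,
$$\sum_i\lambda_iD_{il}\ge\frac1h\Big(\int_a^{a+h}Q-\int_{a-h}^aQ\Big)\ge1-\epsilon\sqrt{2/h}\ge\frac12 .$$
By the Cauchy–Schwarz inequality and (7),
$$\sum_i\frac{D_{il}^2}{R_i^2}\ge\frac12.$$
This bound no longer involves $\lambda$, so we may sum it over $l$.

For $u<\frac14$, we have $q_i(1-u)-q_i(u)\ge\sum_lD_{il}$, and hence $q_i(1-u)^2+q_i(u)^2\ge\frac12(\sum_lD_{il})^2$. Integrating over $u\in(0,\frac14)$ gives
$$\sum_lD_{il}^2\le\Big(\sum_lD_{il}\Big)^2\le8\|q_i\|^2.$$
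Together with (6), this yields $k/2\le8p/d$. Hence $\epsilon^2\ge d/(1024p)$. ∎

### S2.7 Proof of Theorem 3

**Lower bound.** Theorem 1 gives $\mathcal E_d(p,b)\ge p^{-1/2}/32$. There are at most $(2^b+1)^p\le e^{2pb}$ admissible coordinate vectors. Let $k$ be the least integer with $k^d>16pb$. Two of the measures in Lemma 3 then share a nearest admissible barycenter. Therefore $\mathcal E_d(p,b)\ge1/(8k)\ge c_d(pb)^{-1/d}$.

**Upper bound.** If $p<2d+5$, the bound $\sqrt d/2$ suffices. Otherwise, put $u=\lfloor b/4\rfloor\geq1$ and
$$m=r=\lfloor p/(2d+5)\rfloor,\qquad n=m^2,\qquad N=mu,\qquad D=4^u.$$
By Lemmas 2 and 4, there are at most $4^N=D^r$ patterns such that every $\mu_0$ is within
$$C_dN^{-1/d}+\tfrac12\sqrt{d/m}+\sqrt d/m$$
of one of them. Moreover, $(d+2)(m+1)+r\le p$, and
$$3(d+1)nT\le3(d+1)(2d+1)m^64^u\le p^62^{b/2}\le2^b.$$
Apply Proposition 3 with $\Lambda=2^b$ and $\eta=p^{-1/2}$. ∎

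*Remark.* The same count applies to linear mixtures. Projecting the components onto $\Omega$ does not increase the error. Rounding the weights to $b$ bits then moves a mixture by at most $(dp2^{-b})^{1/2}$. Taking $b=\lceil3\log_2p\rceil$ shows that, for large $p$, mixtures of $p$ fixed measures have worst-case error at least $c_d(p\log p)^{-1/d}$.

### S2.8 Proofs of Propositions 5 and 6

*Proof of Proposition 5.* (a) We use the fact that $d+1$ projections generically determine a discrete measure (compare Tanguy et al., 2024). In Proposition 1, take $a_k=e_k$ for $k\geq1$, $a_0=e_1+\dots+e_d$, all $c_i=1$, and each $\rho_i$ uniform on $[N]$. Put $\Lambda=3d(d+1)$. Let $\mathcal G_i$ consist of the constant $-\Lambda$ and the steps $\Lambda\mathbf 1\{j\ge j'\}$, $j'\in[N]$, and add one zero generator. This gives $(d+1)(N+1)+1$ references with at most two atoms each. Any nondecreasing functions $F_0,\dots,F_d:[N]\to[-d,d]$ arise from some $\lambda$.

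By Lemma 2, $\mu_0$ is within $C_dN^{-1/d}$ of the uniform measure on some points $x(1),\dots,x(N)\in\Omega$. Perturb these within $\Omega$ so that the $dN$ coordinates of the points $y(v)=S^{-1}x(v)$ are linearly independent over $\mathbb Q$. Let $F_i$ list the numbers $\langle a_i,y(v)\rangle\in[-d,d]$ in increasing order.

The uniform measure on the $y(v)$ solves (2). Any solution is supported on points $(y_1(v_1),\dots,y_d(v_d))$ such that $\sum_ky_k(v_k)=\sum_ky_k(v_0)$ for some $v_0$. Linear independence forces $v_k=v_0$ for all $k$, and the first marginal then fixes the masses. So the unique barycenter is the uniform measure on the $x(v)$. Take $N$ as large as $p$ allows. Bounded values of $p$ are absorbed in $C_d$.

(b) The problem in F2 is a linear program with at most $pk$ equality constraints. A vertex solution gives a barycenter with at most $pk$ atoms (Anderes et al., 2016). For a suitable $c_d$, balls of radius $c_d(pk)^{-1/d}$ around these atoms cover at most half of $\Omega$. The other half of the mass must move at least that far. ∎

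*Proof of Proposition 6.* Move the center of $\Omega$ to the origin and put $R=\sqrt d/2$. We may assume $\epsilon\le R$. Let $\mu_0$ be supported on the vertices, and let $\nu$ be a barycenter within $\epsilon$ of it. By F2,
$$\sum_i\lambda_iW_2^2(\nu,\mu_i)\le\sum_i\lambda_i\int\|x\|^2d\mu_i-\int\|x\|^2d\nu\le R^2-(R-\epsilon)^2\le2R\epsilon.$$
So some reference is within $\sqrt{2R\epsilon}+\epsilon\le3\sqrt{R\epsilon}$ of $\mu_0$.

Let $n=2^d-1$ and $k=\lceil np^{1/n}\rceil$. There are $\binom{k+n}n>p$ measures on the vertices with masses in $\frac1k\mathbb Z$, and their mutual distances are at least $k^{-1/2}$. Two of them are within $3\sqrt{R\epsilon}$ of the same reference. Hence $\epsilon\ge1/(36Rk)$. ∎

### S2.9 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Here the address is carried by a dilation of the third reference. Write $X'=(X_2,\dots,X_d)$.

**Step 1: discretization.** Round each coordinate at random to a neighboring odd multiple of $1/(2n)$, without bias and independently given $X$. This moves $X$ by at most $\sqrt d/n$, preserves $\mathbb E[X_2\mid X_1]=0$, and makes $X_2$ nonzero. The rounded laws of $X_1$ and of $X'$ are again common to all of $\mathcal F$.

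Since $\mathcal F$ is totally bounded, it suffices to take $n\ge4$ large and to approximate finitely many rounded laws $\xi_1,\dots,\xi_M$ arbitrarily well. Glue them into one finitely valued variable $V=(X',X_1^1,\dots,X_1^M)$ with $(X_1^s,X')\sim\xi_s$.

**Step 2: labels.** Fix $s$, and define $K_0,K_1\in\mathcal K^M$ as follows. Their $s$-th entries come from Lemma 1 with $Y=X_2$ and $J=X_1^s$. Their other entries agree, and are uniform on $\mathcal K$ independently of everything else. Thus $K_0-K_1$ has $s$-th entry $X_2$ and no other nonzero entry.

The individual laws of
$$\ell_0=(X_1^s,K_0),\qquad\ell_1=(X_1^s,K_1),\qquad\ell_2=V$$
do not depend on $s$. Define $H_s$, $H$ and $\rho_0,\rho_1,\rho_2$ as in Section S2.3, using Proposition 2 with three label sets. Let $\bar B\ge1$ bound all $|B_i|$.

**Step 3: references.** Let $\gamma,\tau,\kappa>0$ be small, with $\theta=\gamma M\bar B\le\frac12$. Put $\delta=2\tau/(1-\tau^2)$, and define $w\in\mathbb R^M$ by $w_s=1+\gamma s$. Writing $\ell_0=(x,K_0)$ and $\ell_1=(\tilde x,K_1)$, set
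$$F_0=x+\delta(\langle w,K_0\rangle-\kappa B_0),\quad F_1=\tilde x+\delta(\langle w,K_1\rangle+\kappa B_1),\quad F_2=X_2+\kappa B_2,$$
$$Y_0=\tfrac12F_0(e_1+\tau e_2),\quad Y_1=\tfrac12F_1(e_1-\tau e_2),\quad Y_2=(0,F_2,X_3,\dots,X_d).$$
The references are the laws of $3Y_i$ under $\rho_i$, and the coordinates are $\lambda^s=(1,1,w_s)/(2+w_s)$.

Up to terms that each involve only one of the three marginals,
$$\|Y_0+Y_1+w_sY_2\|^2\quad\text{equals}\quad-\tfrac14(1-\tau^2)(F_0-F_1-\delta w_sF_2)^2.$$
By F2 and gluing, every barycenter for $\lambda^s$ is therefore the law of
$$\bar X=\frac{3(Y_0+Y_1+w_sY_2)}{2+w_s}$$
under a coupling of the $\rho_i$ that minimizes $\mathbb ER^2$, where
$$R=\frac{F_0-F_1}\delta-w_sF_2=A-\kappa(B_0+B_1+B_2)-\kappa\gamma sB_2,$$
$$A=\frac{x-\tilde x}\delta+\langle w,K_0-K_1\rangle-w_sX_2.$$

**Step 4: the minimizing couplings.** Draw the labels as in Step 2, and draw the $B_i$ from Proposition 2(a). This coupling has $A=0$ and $|R|\le\kappa\theta$. Hence a minimizing coupling has $\mathbb ER^2\le\kappa^2\theta^2$.

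The quantity $A$ takes finitely many values, none of which depends on $\kappa$. So if $\kappa$ is small in terms of $\gamma$ and $\tau$, then $|R|\ge\kappa/2$ whenever $A\ne0$ or $\sum_iB_i\ne0$. By Markov's inequality, a minimizing coupling has $A=0$ and $\sum_iB_i=0$ with probability at least $1-4\theta^2$.

On this event, Proposition 2(b) gives $\ell\in H_{s'}$ for some $s'$. Then $x=\tilde x=X_1^{s'}$ and $0=A=(w_{s'}-w_s)X_2$. Since $X_2\ne0$, we get $s'=s$.

As $\gamma,\tau,\kappa\to0$, the difference between $\bar X$ and $((x+\tilde x)/2,X')$ tends to zero uniformly. The latter vector is bounded, and it equals $(X_1^s,X')$ with probability at least $1-4\theta^2\to1$. So for suitable parameters, all barycenters for $\lambda^s$ are as close as we wish to $\xi_s$, for every $s$.

Also, $\lambda^s\to(\frac13,\frac13,\frac13)$, and the references eventually lie in the open ball of radius $4\sqrt d$. Convolve them with the uniform measure on a small ball and apply F3. ∎

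*Proof of Corollary 1.* Let $k=\lfloor1/(8\epsilon)\rfloor\ge1/(16\epsilon)$. The symmetrized measures of Lemma 3 belong to a single family $\mathcal F$, and their mutual distances are at least $2\epsilon$. Apply Theorem 4 with $\eta=\epsilon/2$. ∎
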